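# Pilot Decontamination for Arbitrary Power Profiles: A Polynomial-Time Receiver and a Matching Low-Degree Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace projection mitigates pilot contamination when a power margin splits the spectrum of the received signal into bulks. We ask how much margin is needed, and how it trades against the number of pilots. For i.i.d. Rayleigh block fading, arbitrary received powers and pilots shared at random, the answer is given by one explicit quantity, the effective load of a user. If this load is polylogarithmically small, and the numbers of pilots and symbols are not too large for the array, a polynomial-time receiver list-decodes a QPSK user without error among QAM or Gaussian interferers. No bulk separation is required. If the load is polylogarithmically large, no polynomial of low degree estimates the user's channel better than the zero estimator. This converse assumes Gaussian interferers, no more users than antennas or symbols, noise that the array can overcome, and a block length at least proportional to the number of antennas. With about $N$ antennas and symbols and $N^{3/4}\ll K\ll N$ users of evenly spread powers, both bounds place the threshold at $K^3/N^2$ pilots, up to logarithmic factors. Every receiver that also works for Gaussian data needs about $K^2/N$.

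## I. Introduction

In [1], Marzetta observed that the reuse of pilots limits a massive MIMO system with linear channel estimation, however many antennas it has. Spatial correlation can remove this limit [2]. Under uncorrelated fading, however, users with the same pilot differ only in their powers and their data.

Ngo and Larsson [3] estimated the channels from the eigenvectors of the sample covariance matrix. Müller, Cottatellucci and Vehkaperä [4] instead projected onto the subspace of the strongest users. They derived approximate conditions under which the eigenvalue bulks of signal and interference separate, and suggested engineering a power margin where none exists. Their explicit conditions concern two power levels. This leaves open whether the bulks have to separate, what happens for general powers, and how many pilots an efficient receiver needs.

Later work has analyzed powers and data as separate resources. Perturbation theory identifies about $\sqrt N$ leading eigenvectors of a polynomially decaying spectrum from $N$ samples [5]. In denser spectra, an eigenvector spreads over a window of its neighbors [6], [7]. Independent component analysis, which was applied to pilot contamination in [8], exploits the non-Gaussian data. Its computational threshold is placed at $K^2$ samples for $K$ sources in [9], and for one non-Gaussian source among Gaussian ones in [10]. (A nearly linear bound is stated in [11] when all sources are non-Gaussian.) The lower bounds in [9], [10] concern models without power differences or pilots.

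We treat powers, data and pilots together. With $R$ antennas, $C$ data symbols and $\tau$ pilots, the symbol alphabet and the pilots are jointly worth a relative power margin of

$$
\left(\frac{\max\{C^{1/2},(C\tau^2)^{1/3}\}}{\min\{R,C\}}\right)^{1/2}.
$$

This margin enters an explicit effective load. Theorem 1 gives a polynomial-time list decoder when the load and the margin are small. Theorem 2 shows that low-degree estimators fail against Gaussian interferers when the load is large, for $R=O(C)$ and under mild bounds on the number of users and the noise. Theorem 3 extends the converse to arbitrarily designed pilots.

Low-degree polynomials are a standard model of efficient estimation [12]. The converse is unconditional within this model, but it does not cover all polynomial-time algorithms.

Section II gives the model and Section III the receiver. Section IV states the results, Section V evaluates them, and Section VI concludes. The main proofs are in the appendices.

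## II. System Model

A base station with $R$ antennas hears $K$ users, including those of other cells. In one fading block it receives

$$
Y=\sum_{j=1}^K\sqrt{P_j}\,h_jx_j+Z\in\mathbb C^{R\times C},\qquad
Y_{\rm p}=\sum_{j=1}^K\sqrt{P_j}\,h_j\varphi_j+Z_{\rm p}\in\mathbb C^{R\times\tau}.
$$

The channels are $h_j\sim\mathcal{CN}(0,I_R)$ and the noise entries are $\mathcal{CN}(0,W)$. The powers $P_j>0$ are arbitrary. Unless stated otherwise, each user draws its pilot $\varphi_j$ uniformly from $\tau$ orthogonal rows of squared norm $\tau$. Thus, there is no coordination. The case $\tau=0$ is allowed. All channels, symbols, pilot choices and noise entries are independent.

The row $x_j$ consists of i.i.d. symbols of unit variance. Their laws are uniformly sub-Gaussian and invariant under multiplication by $\mathrm i$. Let $c_j=\mathsf E|x_{j,1}|^4-2$. The user of interest, $k$, draws uniformly from a fixed finite constellation that does not contain zero, and we assume

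$$
c_k\ne0,\qquad |c_j|\le|c_k|\quad\text{for all }j. \tag{1}
$$

This holds if user $k$ sends QPSK and the others send square QAM or Gaussian symbols. It also holds if all users share one square QAM constellation.

Put $N=\min\{R,C\}$ and $\Lambda=\ln(RCK)$. All limits are for $N\to\infty$. Constants may depend on the constellation and the sub-Gaussian bound, but never on the powers.

## III. Proposed Algorithm

### A. General Idea

Even in a spectrum without gaps, $h_k$ lies almost entirely in the span of a short run of consecutive singular vectors. Projecting onto this run removes most users whose power differs from $P_k$.

The contaminated pilot then contains user $k$ and the surviving users who share its pilot. Inserting it into the fourth-order cumulant of the data reveals a much smaller subspace that still contains user $k$. In that subspace, blind separation is affordable.

Cumulant matrices go back to [13]. Restarting from random matrices until one component stands out is an idea from tensor decomposition, see [14].

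### B. Detailed Algorithm

Let $C_1=\lfloor C/6\rfloor$ and $\nu=\lceil\Lambda\rceil+1$. The first $C_1$ columns of $Y$ are used for a singular value decomposition. The next $C_1$ columns are split into batches $0,\dots,\nu$, each with $\Theta(C/\Lambda)$ disjoint pairs.

For Hermitian $B$, let $\widehat{\mathcal M}_i(B)$ be the average of

$$
\frac1{c_k}\Big[(z^\dagger Bz-z'^\dagger Bz')zz^\dagger-\tfrac12\big(zz^\dagger Bz'z'^\dagger+z'z'^\dagger Bzz^\dagger\big)\Big] \tag{2}
$$

over the pairs $(z,z')$ of projected columns in batch $i$. The receiver tries every choice in the following steps.

1. Choose a run $U$ of consecutive left singular vectors and project all columns onto it.
2. Either skip this step, or choose a pilot $\varphi$, put $p=U^\dagger Y_{\rm p}\varphi^\dagger$, and project further onto any number of leading eigenvectors of $\widehat{\mathcal M}_0(pp^\dagger)$.
3. For each of $K^5\lceil\Lambda\rceil^3$ independent standard Gaussian Hermitian matrices $B_0$, compute $B_i=\widehat{\mathcal M}_i(B_{i-1})$ for $i=1,\dots,\nu$. The top eigenvector of $B_\nu$, mapped back to $\mathbb C^R$, is a unit-norm receive filter.
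4. Apply the filter to the second half of $Y$. Scale the outputs so that the first equals a chosen constellation point, and round all of them to the constellation.

The procedure is repeated in reversed time to decode the first half. All concatenations of two halves are listed. The receiver does not need the powers. It uses polynomially many arithmetic operations and eigendecompositions, and we have not optimized the exponent.

### C. Identifying Signals of Interest

The receiver outputs a list because users with equal powers, pilots and modulation cannot be labeled from the signal. As usual in list decoding, a random user-specific checksum of $O(\Lambda)$ bits selects the correct entry. Once all users are decoded, the entire block serves as training for a joint channel estimate.

## IV. Performance Analysis

Define

$$
m=\max\{C^{1/2},(C\tau^2)^{1/3}\}
$$

and the *effective load* of user $k$,

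$$
\alpha_k=\frac1N\left[\frac W{P_k}+\sum_{j=1}^K\frac{P_j}{(\sqrt{P_j}-\sqrt{P_k})^2+P_k\,m/N}\right]. \tag{3}
$$

A much stronger user contributes about $1/N$, a much weaker one about $P_j/(NP_k)$, and a user of equal power $1/m$.

### A. Small Effective Load

**Theorem 1.** *There is a constant $A$ such that the following holds for large $N$. If (1) holds and*

$$
\alpha_k+m/N\le\Lambda^{-A},
$$

*then, with probability $1-e^{-\Omega(\Lambda^2)}$, the list contains $x_k$, and one of the filters $f$ satisfies $|f^\dagger h_k|=(1-o(1))\|h_k\|$.*

The proof is in Appendices A and B. By a union bound, the conclusion holds simultaneously for all users with the given constellation that meet the conditions.

### B. Large Effective Load

To avoid a phase ambiguity, we estimate $Q=h_kh_k^\dagger/R$. An *estimator of degree $D$* is a matrix $\widehat Q$ whose entries are polynomials of degree at most $D$ in the real and imaginary parts of $Y$. Its coefficients may be arbitrary functions of the powers, all pilots, the observation $Y_{\rm p}$, and the true covariance $\sum_jP_jh_jh_j^\dagger$. Perfect knowledge of all eigenspaces of this covariance is therefore free. The degree $D\ge1$ may grow with $N$.

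An estimator *fails* if $\mathsf E\|\widehat Q-Q\|_F^2\ge1-o(1)$. The zero estimator has error $1+1/R$.

**Theorem 2.** *Let $R=O(C)$, $K\le N$ and $W\le NP_k$, and let the users other than $k$ send Gaussian symbols. If*

$$
\alpha_k\ge(D\Lambda)^{30},
$$

*then every estimator of degree $D$ fails.*

Theorem 1 permits Gaussian interferers. For polylogarithmic $D$, the two conditions on $\alpha_k$ thus match up to powers of $\Lambda$, for every power profile.

The obstruction is a crowd of users with nearly equal powers.

**Theorem 3.** *There is a constant $c_0>0$ with the following property. Fix arbitrary pilots $\varphi_j\in\mathbb C^{1\times\tau}$. Let $J\ni k$ be a set of $n$ users, $2\tau\le n\le N$, with*

$$
|P_j/P_k-1|\le c_0\sqrt{n/R}\qquad(j\in J),
$$

*and let the users in $J\setminus\{k\}$ send Gaussian symbols. Let $\Pi$ project $\mathbb C^J$ orthogonally onto the column space of the matrix with rows $\varphi_j$, $j\in J$. Put $q=\max\{n^{-1/2},\Pi_{kk}\}$.*

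*(a) If $Cq^2/n\le(D\Lambda)^{-50}$, every estimator of degree $D$ fails.*

*(b) If user $k$ also sends Gaussian symbols and $q\to0$, every estimator fails, whatever its complexity.*

Both theorems are proved in Appendices C and D. They hold even for $W=0$. Without noise, lattice reduction is known to beat low-degree bounds in related problems [15], so the restriction to polynomials matters.

## V. Examples

**Corollary 1.** *There is a constant $B$ such that the following holds. Let $R\asymp C$, let $K,W\le N/\Lambda^B$, and let all powers lie in $[1,2]$.*

*(a) If the powers are equally spaced over $[1,2]$, then $\tau=\lceil\Lambda^BK^3/N^2\rceil$ shared pilots suffice to list-decode every user satisfying (1).*

*(b) For any powers and pilots, suppose $K^4\ge(D\Lambda)^BN^3$ and $\tau\le(D\Lambda)^{-B}K^3/N^2$. Then, for all but $o(K)$ choices of $k$, estimators of degree $D$ fail when the other users are Gaussian.*

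*(c) For any powers and pilots, if all users are Gaussian and $\tau+1\le\Lambda^{-B}K^2/N$, every estimator fails for all but $o(K)$ users.*

*Proof.* For (a), comparing (3) with an integral gives $\alpha_k\lesssim W/N+1/m+K/\sqrt{Nm}$. Hence $\alpha_k+m/N\lesssim\Lambda^{-B/3}$, and Theorem 1 applies.

For (b) and (c), cut $[1,2]$ into bins of width $\rho=K/(N\Lambda^2)$. The bins with fewer than $K\rho/\Lambda$ users contain $o(K)$ users in total. Every other bin has $n\ge K^2/(N\Lambda^3)$ users, and $\rho=o(\sqrt{n/R})$. Since $\operatorname{tr}\Pi\le\tau$, all but a fraction $1/\Lambda$ of its users have $\Pi_{kk}\le\Lambda\tau/n$. For these users, $q\to0$ and

$$
Cq^2/n\lesssim\Lambda^6N^3/K^4+\Lambda^{11}N^4\tau^2/K^6 .
$$

Theorem 3 completes the proof. ∎

Orthogonal training takes $K$ pilots. Up to logarithms, a method that works equally well for Gaussian data can save at most a factor $N/K$. The proposed receiver saves $(N/K)^2$.

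The table evaluates (3) for three profiles, with $R\asymp C$, negligible noise, and logarithms omitted. Whenever the last entry falls below $N^{1/4}$, no pilots are needed.

| Power profile | Effective load | Pilots at the threshold |
|---|---|---|
| All powers equal | $K/m$ | $K^{3/2}/N^{1/2}$ |
| Equally spaced over $[1,2]$ | $1/m+K/\sqrt{Nm}$ | $K^3/N^2$ |
| Path loss $P_j=j^{-\gamma}$, $\gamma>1$ | $1/m+k/\sqrt{Nm}$ | $k^3/N^2$ |

The two-level profile of [4] has $T$ users at power $P$ and $LT$ interferers at power $I\le P$. With $\tau=T$ shared pilots, each of the former has

$$
\alpha_k\le (L+1)(T/C)^{1/3}+W/(NP).
$$

If $R\asymp C$ and this bound is polylogarithmically small, Theorem 1 applies even at $I=P$, where there is no margin at all.

## VI. Summary and Conclusions

The effective load (3) replaces bulk separation as the criterion for pilot decontamination at polynomial complexity. It covers arbitrary powers and quantifies the exchange between power margins and pilots.

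The matching converse is limited to low-degree estimators, Gaussian interferers and $R=O(C)$. It remains open for much shorter blocks and for crowds in which every user sends QAM. The logarithmic factors are not optimized, and no claim is made about small arrays.

## Appendix A: The Singular Value Window

In Appendices A and B, put $P_k=1$, $\alpha=\alpha_k$, $w=\sqrt{m/N}$ and $\epsilon=\Lambda^{-A}$. The term $j=k$ in (3) gives $1/m\le\alpha\le\epsilon$. Also $w^2\le\epsilon$.

We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le\Lambda^cb$ with probability $1-e^{-\Omega(\Lambda^2)}$, where $c$ does not depend on $A$. Such bounds survive unions over $e^{O(\Lambda)}$ events. We choose $A$ so large that all terms $O_\prec(\epsilon^{1/4})$ below tend to zero.

We use two standard inequalities.

- *Hanson–Wright* [16]. If $\xi$ has independent, centered, sub-Gaussian entries of unit variance, then $\|\xi^\dagger B\xi-\operatorname{tr}B\|_{L^p}\lesssim p\|B\|_F$. This includes bilinear forms in independent vectors.
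- *Matrix Bernstein* [17], after truncation. Consider $n\le e^\Lambda$ independent copies of a Hermitian matrix $\Xi$ of size at most $e^\Lambda$. If $\|\mathsf E\Xi^2\|\le a^2$ and $(\mathsf E\|\Xi\|^p)^{1/p}\le p^2b$ for all $p\ge2$, their average is within $O_\prec(a/\sqrt n+b/n)$ of $\mathsf E\Xi$.

Let $u_j=h_j/\sqrt R$, $s_j=\sqrt{P_j}$ and $\Sigma=\sum_jP_ju_ju_j^\dagger+(W/R)I$. Let $M$ consist of the first $C_1$ columns of $Y/\sqrt{RC_1}$. Denote its left singular vectors by $\phi_1,\dots,\phi_R$ and its singular values, padded with zeros, by $\sigma_i$.

**Lemma 1.** *There is a run $U$ of $d\prec\alpha m$ consecutive left singular vectors with*

$$
\|U^\dagger u_k\|^2\ge1-\eta,\qquad U^\dagger\Sigma U\preceq(1+\eta)I,\qquad\eta\prec\sqrt\epsilon .
$$

*Proof. Step 1: coarse bounds.* We have $\|u_j\|^2=1+O_\prec(N^{-1/2})$ for all $j$. Hence

$$
\operatorname{tr}\Sigma(\Sigma+I)^{-1}\le W+\sum_j\min\{1,2P_j\}\le4N\alpha .
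$$

Condition on the channels and apply matrix Bernstein to the outer products of the columns of $(\Sigma+I)^{-1/2}Y/\sqrt R$. This gives

$$
-\delta(\Sigma+I)\preceq MM^\dagger-\Sigma\preceq\delta(\Sigma+I),\qquad\delta\prec\sqrt\alpha . \tag{4}
$$

In particular, $MM^\dagger+I\succeq(\Sigma+I)/2$, so

$$
\sum_i\min\{\sigma_i^2,1\}\le4\operatorname{tr}MM^\dagger(\Sigma+I)^{-1}\prec N\alpha . \tag{5}
$$

*Step 2: the shift of the window.* For $\zeta=E+\mathrm iy$ with $|E-1|\le1/4$ and $w\le y\le1/8$, define

$$
\beta=\frac1N\sum_i\frac{\sigma_i^2}{|\sigma_i-\zeta|^2},\qquad
\mathcal T=\sum_i\frac{\sigma_i^2}{\sigma_i^2-\zeta^2},\qquad
\omega_1=\frac\zeta{1-\mathcal T/R},\qquad\omega_2=\frac\zeta{1-\mathcal T/C_1}.
$$

Termwise, $|\mathcal T|+|\mathcal T'|+|\operatorname{Im}\mathcal T|/y\lesssim N\beta$. Suppose $\beta\le\beta_0$, a small constant, and let $\omega$ be the square root of $\omega_1\omega_2$ near $\zeta$. Each of $\omega_1,\omega_2,\omega$ then has real part $E+O(\beta)$ and imaginary part $y(1+O(\beta))$. Moreover, $\omega'=1+O(\beta)$.

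*Step 3: a self-improving bound.* We show that there is a deterministic $\bar\beta\prec\alpha$ such that, simultaneously for all these $\zeta$,

$$
\beta(\zeta)\le\beta_0\ \text{ and }\ \operatorname{Re}\omega(\zeta)=1\quad\Longrightarrow\quad\beta(\zeta)\le\bar\beta . \tag{6}
$$

We treat each user as a rank-one perturbation of the rest, in the manner of [18]. Let

$$
G=\begin{pmatrix}-\zeta I&M\\M^\dagger&-\zeta I\end{pmatrix}^{-1},\qquad
V_j=\begin{pmatrix}u_j&0\\0&v_j\end{pmatrix},
$$

where $v_j^\dagger$ consists of the first $C_1$ entries of $x_j/\sqrt{C_1}$. Let $G^{(j)}$ be the same resolvent with user $j$ removed.

The normalized traces of the diagonal blocks of $G$ are $-1/\omega_1$ and $-1/\omega_2$. If $\beta\le\beta_0$, these blocks have squared Frobenius norms $O(R)$ and $O(C_1)$, and the off-diagonal blocks have $O(N)$. The difference $G-G^{(j)}$ has rank at most two and norm at most $2/y$. Since $V_j$ is independent of $G^{(j)}$, Hanson–Wright gives

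$$
\big\|V_j^\dagger G^{(j)}V_j+\operatorname{diag}(\omega_1^{-1},\omega_2^{-1})\big\|\prec N^{-1/2}+(Ny)^{-1}\le2y\sqrt\alpha .
$$

The bound is uniform in $\zeta$ by a net argument, as the resolvents are $N$-Lipschitz. By the Woodbury identity, $\Gamma_j=V_j^\dagger GV_j$ satisfies

$$
\Gamma_j^{-1}=\begin{pmatrix}-\omega_1&s_j\\s_j&-\omega_2\end{pmatrix}+O_\prec(y\sqrt\alpha). \tag{7}
$$

The displayed matrix has determinant $\omega^2-s_j^2$, so its inverse has norm $O(1/|\omega-s_j|)$. As $|\omega-s_j|\ge y/2$, the error in (7) can be absorbed. With $\operatorname{Re}\omega=1$ we obtain

$$
\|\Gamma_j\|^2\lesssim\frac1{(s_j-1)^2+w^2},\qquad\|\operatorname{Im}\Gamma_j^{-1}\|\lesssim y .
$$

The spectral decomposition of $G$ gives

$$
\frac{2}{y}\operatorname{Im}(\Gamma_j)_{11}=\sum_i|\phi_i^\dagger u_j|^2\left(\frac1{|\sigma_i-\zeta|^2}+\frac1{|\sigma_i+\zeta|^2}\right). \tag{8}
$$

Since $\operatorname{Im}\Gamma_j=-\Gamma_j^\dagger(\operatorname{Im}\Gamma_j^{-1})\Gamma_j$, the left side is $O(\|\Gamma_j\|^2)$.

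For $\sigma_i\in[1/2,2]$, (4) and $W/R\le\alpha$ imply $\sum_jP_j|\phi_i^\dagger u_j|^2\ge1/5$. Multiply (8) by $P_j$ and sum over $j$. By (3), these singular values contribute $O(\alpha)$ to $\beta$. The others contribute $O_\prec(\alpha)$ by (5). This proves (6).

*Step 4: descent to $y=w$.* Start at a height $y\in(1/16,1/8]$ of the form $2^lw$. There, (5) gives $\beta\prec\alpha$ for all $E$. By the intermediate value theorem, some $E$ has $\operatorname{Re}\omega=1$.

Now let $\zeta=E+\mathrm iy$ have $y\ge2w$, $\operatorname{Re}\omega=1$ and $\beta\le\bar\beta$. Then $E=1+o(1)$. On the rectangle $|E'-E|\le y$, $y/2\le y'\le y$, we have $|\sigma_i-\zeta|\le4|\sigma_i-\zeta'|$. Thus $\beta\le16\bar\beta$ and $\omega'=1+o(1)$ throughout it.

At its two lower corners, $\operatorname{Re}\omega=1\pm y+o(y)$. Some point at height $y/2$ therefore has $\operatorname{Re}\omega=1$, and (6) restores $\beta\le\bar\beta$ there. By induction we reach such a point with $y=w$.

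*Step 5: conclusion.* Let $U$ contain the $\phi_i$ with $|\sigma_i-E|\le w$. Their number is $O(w^2N\beta)\prec\alpha m$. As $E=1+O_\prec(\alpha)$, (4) gives the bound on $U^\dagger\Sigma U$.

For $j=k$, (7) yields $(\Gamma_k)_{11}=\frac{\mathrm i}{2w}(1+O_\prec(\sqrt\epsilon))$. Hence, by (8),

$$
\sum_i|\phi_i^\dagger u_k|^2\frac{w^2}{(\sigma_i-E)^2+w^2}=1+O_\prec(\sqrt\epsilon).
$$

The fraction is at most $1$, and at most $1/2$ outside the window. Since $\|u_k\|^2=1+O_\prec(\sqrt\epsilon)$, the energy outside the window is $O_\prec(\sqrt\epsilon)$. ∎

## Appendix B: Proof of Theorem 1

Condition on the channels and the first $C_1$ columns, and take $U$ from Lemma 1. The algorithm is invariant under positive rescaling. We may thus write a fresh projected column as $z=\sum_jb_jx_{j,t}+\xi\in\mathbb C^d$, with Gaussian noise $\xi$ and

$$
\operatorname{Cov}z\preceq I,\qquad\|b_k\|^2\ge1-\eta,\qquad\eta\prec\sqrt\epsilon . \tag{9}
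$$

Put $b=b_k/\|b_k\|$ and $|B|_*=\max_j|b_j^\dagger Bb_j|$. The expectation of (2) is

$$
\mathcal M(B)=\sum_j\frac{c_j}{c_k}(b_j^\dagger Bb_j)\,b_jb_j^\dagger .
$$

By (9), $\sum_jb_jb_j^\dagger\preceq I$ and $\sum_{j\ne k}|b_j^\dagger b|^2\le\eta$. Together with (1), this gives

$$
\|\mathcal M(B)\|\le|B|_*\le\|B\|,\qquad\|\mathcal M(bb^\dagger)-bb^\dagger\|\le3\eta, \tag{10}
$$

$$
\big\|\mathcal M(B)b-\|b_k\|^4(b^\dagger Bb)b\big\|\le\sqrt\eta\,|B|_* . \tag{11}
$$

The map $\mathcal M$ is self-adjoint and $|\langle B,\mathcal M(B)\rangle|\le\sum_j\|Bb_j\|^2\le\|B\|_F^2$. It therefore also contracts the Frobenius norm.

Let $B$ be independent of batch $i$, and put $\mathcal E=\widehat{\mathcal M}_i(B)-\mathcal M(B)$. By Hanson–Wright, the scalars $z^\dagger Bz-z'^\dagger Bz'$ and $z^\dagger Bz'$ have $L^p$ norms $O(p\|B\|_F)$. By Hölder's inequality, the matrix variance of (2) is $O(d\|B\|_F^2)$. Matrix and scalar Bernstein now give

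$$
\|\mathcal E\|\prec\sqrt{d/C}\,\|B\|_F,\qquad|\mathcal E|_*\prec\|B\|_F/\sqrt C . \tag{12}
$$

*The pilot step.* We first reach (9) in a dimension with $d^2\prec\epsilon C$. If $m=\sqrt C$, Lemma 1 already does this. Otherwise $m^3=C\tau^2$, and $\ell=1+d/\tau$ satisfies $\ell^2d\prec\epsilon C$.

Multiplying both $h_j$ and $x_j$ by a random sign changes neither $Y$ nor the joint law. For the pilot of user $k$ we may therefore write, after scaling,

$$
p=b_k+\sum_{j\ne k}\pm\chi_jb_j+\xi'/\sqrt\tau .
$$

Here the signs are uniform, the $\chi_j$ are Bernoulli$(1/\tau)$, and $\xi'$ is a copy of $\xi$. All are independent of each other, the channels and $Y$. Sub-Gaussian and Chernoff bounds, with $\sum_j\|b_j\|^2\le d$, give

$$
|b^\dagger p|=1+O_\prec(\epsilon^{1/4}),\qquad|pp^\dagger|_*\prec1,\qquad\|p\|^2\prec\ell .
$$

Let $F=\widehat{\mathcal M}_0(pp^\dagger)$. By (12), $\|F-\mathcal M(pp^\dagger)\|\prec\sqrt\epsilon$, and then by (11), $\|Fb-b\|\prec\epsilon^{1/4}$. The eigenvectors of $F$ with eigenvalue at least $1/2$ thus capture all but $O_\prec(\sqrt\epsilon)$ of the energy of $b$.

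The nuclear norm of $\mathcal M(pp^\dagger)$ is at most $\|p\|^2$. By Weyl's inequality, there are at most $4\|p\|^2\prec\ell$ such eigenvectors. Projecting onto them preserves (9), and the new dimension satisfies $d^2\prec\epsilon C$.

*The iteration.* Write $B_0=g\,bb^\dagger+B'$, where $b^\dagger B'b=0$ and $g$ is standard normal and independent of $B'$. Put $s=\sqrt{2\ln(8K)}$. With probability $\Omega(K^{-5})$,

$$
g\ge2s,\qquad|B'|_*\le s,\qquad\|B'\|_F\le2d .
$$

Except with probability $e^{-\Omega(\Lambda^3)}$, one restart has these properties. Fix it.

Write $B_i=\mathcal M(B_{i-1})+\mathcal E_i$. By (12), there is $\theta\prec\sqrt\epsilon$ with

$$
\max\big\{\|\mathcal E_i\|_F,\ \sqrt d\,\|\mathcal E_i\|,\ d\,|\mathcal E_i|_*\big\}\le\theta\|B_{i-1}\|_F .
$$

Since $\nu\theta\to0$, we obtain successively $\|B_i\|_F\le4gd$, $|\mathcal E_i|_*\le4g\theta$ and $|B_i|_*\le2g$. By (10),

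$$
\|B_i\|_F\le2g\sqrt d+\theta\|B_{i-1}\|_F .
$$

As $\theta^{\nu-1}\le1/d$, this gives $\|B_{\nu-1}\|_F\le6g\sqrt d$. Consequently,

$$
\|B_\nu-\mathcal M^\nu(B_0)\|\le\|\mathcal E_\nu\|+\sum_{i<\nu}|\mathcal E_i|_*\le6\nu g\theta .
$$

From (10) and (11),

$$
\|\mathcal M^\nu(bb^\dagger)-bb^\dagger\|\le3\nu\eta,\qquad\|\mathcal M^\nu(B')\|\le g/2,\qquad\|\mathcal M^\nu(B')b\|\le\nu g\sqrt\eta .
$$

Thus $B_\nu/g$ is within $O_\prec(\epsilon^{1/4})$ of a Hermitian matrix that has eigenvector $b$ with eigenvalue $1$, and no other eigenvalue above $1/2$. Its top eigenvector $f$ satisfies $|f^\dagger b|^2=1-O_\prec(\sqrt\epsilon)$.

*The decisions.* On a fresh column, $f^\dagger z$ equals $(f^\dagger b_k)x_{k,t}$ plus a sub-Gaussian error of variance at most $1-|f^\dagger b_k|^2\prec\sqrt\epsilon$. All these errors are $o(1)$ simultaneously. The correct choice of the first symbol in step 4 therefore decodes the whole half block. The other half is treated in the same way. Finally, $|f^\dagger b_k|\to1$ gives the alignment of the filter with $h_k$. ∎

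## Appendix C: A Bound for Low-Degree Estimators

The next lemma follows the cumulant approach of Schramm and Wein [12], whose Gaussian bound relies on additive white noise. Here there is no noise in the direction of the signal. In addition, the prior is known only through its mean and its Poincaré constant. (A random vector $v$ has Poincaré constant $a$ if $\operatorname{Var}F(v)\le a\,\mathsf E\|\nabla F(v)\|^2$ for all smooth $F$.)

**Lemma 2.** *Let $n\le C$ and $q\ge n^{-1/2}$. Let $v\in\mathbb C^n$ be a random unit vector with Poincaré constant $8/n$ and $\|\mathsf Ev\|\lesssim\sqrt q$. Given $v$, let the $C$ columns of $S$ be independent copies of $vx+(I-vv^\dagger)g$, where $x$ is a symbol of user $k$ and $g\sim\mathcal{CN}(0,I)$ is independent of $x$. If $\lambda:=Cq^2/n\le(D\Lambda)^{-50}$, every matrix polynomial $f$ of degree at most $D$ satisfies*

$$
|\mathsf E\langle f(S),vv^\dagger\rangle|\lesssim D^8q\,\big(\mathsf E\|f(S)\|_F^2\big)^{1/2}.
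$$

*Proof.* Use real coordinates, scaled so that $x\in\mathbb R^2$ and $g\in\mathbb R^{2n}$ have identity covariance. A column of $S$ is then $Vx+(I-VV^\top)g$, where $V=(v,\mathrm iv)\in\mathbb R^{2n\times2}$ has Poincaré constant $16/n$. All tensor norms are Frobenius norms, and $\kappa$ denotes joint cumulants. Note that $q\le\sqrt\lambda$.

For a bounded random variable $t$ and a polynomial $f$,

$$
\mathsf E[t\,f(S)]=\sum_{s\ge0}\frac1{s!}\big\langle\kappa(t,S^{[s]}),\,\mathsf E\nabla^sf(S)\big\rangle, \tag{13}
$$

where $S^{[s]}$ stands for $s$ arguments equal to $S$. This identity holds for any random vector with all moments. It follows by comparing coefficients in the formal series $\mathsf E[te^{\langle a,S\rangle}]=\mathsf Ee^{\langle a,S\rangle}\sum_s\langle\kappa(t,S^{[s]}),a^{\otimes s}\rangle/s!$.

*Step 1: cumulants of $V$.* Let $j\ge2$ and let $\mathsf T$ be a symmetric tensor of order $j-1$. Subtract lower-order terms from $\langle\mathsf T,V^{\otimes(j-1)}\rangle$ to obtain a polynomial $F$ with $\mathsf E\nabla^iF=0$ for $0\le i<j-1$. Applying the Poincaré inequality $j-1$ times gives

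$$
\|F\|_{L^2}\le(j-1)!\,(16/n)^{(j-1)/2}\|\mathsf T\| .
$$

By (13), applied to $V$, we have $\operatorname{Cov}(\langle a,V\rangle,F)=\langle\kappa_j(V),a\otimes\mathsf T\rangle$. Use Cauchy–Schwarz and sum the squares over the $4n$ coordinate directions $a$. This yields

$$
\|\kappa_j(V)\|\le(cj)^jn^{-(j-1)/2}\quad(j\ge2),\qquad\|\kappa_1(V)\|\le c\sqrt q . \tag{14}
$$

*Step 2: joint cumulants.* We claim that, for $1\le p\le2D$, $0\le s\le D$ and some $\Delta=O(D^4)$,

$$
\|\kappa(V^{\otimes p},S^{[s]})\|\le(\Delta q^{1/2})^p(\Delta\lambda^{1/8})^s . \tag{15}
$$

Given $V$, the cumulants of $S$ of orders one to three do not depend on $V$. The cumulant of order $a\ge4$ is

$$
\mathcal K_a=\Big(\sum_{t=1}^Ce_t^{\otimes a}\Big)\otimes V^{\otimes a}\gamma_a,
$$

where $\gamma_a$ is the cumulant tensor of $x$ and $\|\gamma_a\|\le(ca)^a$.

By the law of total cumulance [19], the tensor in (15) is a sum of terms $\kappa(V^{\otimes p},\mathcal K_{a_1},\dots,\mathcal K_{a_r})$. There is one term for each partition of the $s$ arguments into blocks of sizes $a_i\ge4$. In particular, $s\ge4r$.

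By the Leonov–Shiryaev formula [20], $\kappa(V^{\otimes p},V^{\otimes a_1},\dots,V^{\otimes a_r})$ is in turn a sum of products $\bigotimes_{B}\kappa_{|B|}(V)$. The sum runs over the partitions of the $p+s$ factors that connect all $r+1$ groups.

Consider such a partition. Let $h$ be its number of singletons and $e=\sum_B(|B|-1)$. Connectivity gives $e\ge r$. Since $|B|\le2(|B|-1)$ for all other blocks, $h+2e\ge p+s$. Apart from the constants in (14) and the $\gamma_a$, the squared norm of this contribution is at most

$$
C^rq^hn^{-e}\le(C/n)^rq^{h+2e-2r}\le q^p\lambda^rq^{s-4r}\le q^p\lambda^{s/4}.
$$

Here we used $1/n\le q^2$ and $q\le\lambda^{1/4}$. The constants and the two sums over partitions contribute at most $(c(p+s))^{4(p+s)}$ to the norm. This proves (15).

*Step 3: mean derivatives.* Normalize $\mathsf E\|f\|^2=1$, and put $\vartheta=\max_{0\le r\le D}D^{-r}\|\mathsf E\nabla^rf\|$. Let $\mathsf P=I-VV^\top$ act on each column. Given $V$ and the symbols, $S$ is Gaussian with covariance $\mathsf P$. Bessel's inequality for Hermite polynomials, followed by Jensen's inequality, gives

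$$
\|\mathsf E[\mathsf P^{\otimes r}\nabla^rf]\|\le\sqrt{r!}\le D^r .
$$

Expand $\mathsf P^{\otimes r}$ into the identity and, for each $i\ge1$, $\binom ri$ terms containing $(VV^\top)^{\otimes i}$. Apply (13) to each of the latter, with $\nabla^rf$ in place of $f$, and use (15) with $p=2i$. The norm of a contraction of two tensors is at most the product of their norms. Hence

$$
\|\mathsf E\nabla^rf\|\le D^r+\big[(1+2\Delta^2q)^r-1\big]\sum_{s=0}^{D-r}(\Delta\lambda^{1/8})^sD^{r+s}\vartheta .
$$

By hypothesis, $D\Delta\lambda^{1/8}\to0$ and $D\Delta^2q\to0$. Therefore $\vartheta\le1+\vartheta/2$, that is, $\vartheta\le2$.

Finally, apply (13) to the entries of $vv^\dagger$ and use (15) with $p=2$. The result is

$$
|\mathsf E\langle f,vv^\dagger\rangle|\lesssim\Delta^2q\,\vartheta\sum_s(D\Delta\lambda^{1/8})^s\lesssim D^8q .\qquad∎
$$

## Appendix D: Proofs of Theorems 2 and 3

*Proof of Theorem 3.* Put $P_k=1$. Let $F\in\mathbb C^{R\times n}$ have columns $\sqrt{P_j/R}\,h_j$, $j\in J$, and let $X_J$ hold the data of these users. Let $\mathbb G$ be the group of unitary matrices of determinant one that fix the range of $\Pi$ pointwise. It is isomorphic to $SU(n')$ with $n'\ge n/2$.

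*Side information.* Draw $O$ uniformly from $\mathbb G$. Reveal $F_0=FO^\dagger$, both noise matrices, and the channels and data of all users outside $J$. This determines $Y_{\rm p}$ and the true covariance. Moreover, $Y$ is a known affine function of $S=OX_J$, and

$$
Q=F_0vv^\dagger F_0^\dagger,\qquad v=Oe_k .
$$

Given $O$, the matrix $S$ has the law described in Lemma 2.

The density of $F$ is proportional to $\exp(-R\operatorname{tr}P_J^{-1}F^\dagger F)$, where $P_J=\operatorname{diag}(P_j)_{j\in J}$. Given the side information, $O$ therefore has the law

$$
\mu_\Psi(dO)\propto\exp\big(-R\operatorname{tr}\Psi O^\dagger\Gamma O\big)\,dO,\qquad\Psi=P_J^{-1}-I,\quad\Gamma=F_0^\dagger F_0-I .
$$

We have $\|\Psi\|\le2c_0\sqrt{n/R}$. The standard bound on the singular values of a Gaussian matrix gives $\|\Gamma\|\le c_1\sqrt{n/R}$ with probability $1-e^{-\Omega(n)}$, for an absolute constant $c_1$. Call this event $\mathcal A$. It is determined by the side information, and $n\ge q^{-2}\to\infty$.

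*The Poincaré inequality.* In the Frobenius metric, $SU(n')$ has Ricci curvature $n'/2$. By the Bakry–Émery criterion [21, Sec. 4.4], a density $e^{-\mathcal V}$ with $\operatorname{Hess}\mathcal V\succeq-aI$, $a<n'/2$, has Poincaré constant $1/(n'/2-a)$.

On $\mathcal A$, the second derivative of our exponent along a geodesic of unit speed is at most $4R\|\Psi\|\|\Gamma\|\le8c_0c_1n$ in modulus. For small $c_0$, the Poincaré constant of $\mu_\Psi$ is thus at most $8/n$. The same holds for $v$, which is a 1-Lipschitz function of $O$.

*The mean of $v$.* Let $e$ be the unit vector along $(I-\Pi)e_k$ and put

$$
H=\Pi+\exp(\mathrm i\pi/n')\,(I-\Pi-2ee^\dagger)\in\mathbb G .
$$

In Frobenius norm, $H$ is within $O(\sqrt q)$ of the reflection $I-2e_ke_k^\dagger$, which commutes with $\Psi$. Hence $\Psi'=H^\dagger\Psi H$ satisfies $\|\Psi'-\Psi\|_F\lesssim\|\Psi\|\sqrt q$. If $O\sim\mu_\Psi$, then $OH\sim\mu_{\Psi'}$. Consequently,

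$$
\mathsf E_{\Psi'}v=-\mathsf E_\Psi v+O(\sqrt q).
$$

Now interpolate linearly from $\Psi$ to $\Psi'$. The Poincaré constant remains at most $8/n$. The derivative of the mean of $v$ is, up to sign, its covariance with $R\operatorname{tr}(\Psi'-\Psi)O^\dagger\Gamma O$. This function has Lipschitz constant at most $2R\|\Gamma\|\|\Psi'-\Psi\|_F\lesssim n\sqrt q$. Testing against unit vectors gives $\|\mathsf E_{\Psi'}v-\mathsf E_\Psi v\|\lesssim\sqrt q$. Combining the two estimates, $\|\mathsf E_\Psi v\|\lesssim\sqrt q$.

*Conclusion.* On $\mathcal A$ we have $\|F_0\|=O(1)$. Apply Lemma 2 conditionally to $f=F_0^\dagger\widehat QF_0$, and expand the squared error. This gives

$$
\mathsf E\|\widehat Q-Q\|_F^2\ge\mathsf E\big[1_{\mathcal A}\|Q\|_F^2\big]-O(D^{16}q^2)=1-o(1),
$$

which proves (a).

If user $k$ is Gaussian, $S$ is independent of $v$ given the side information. The optimal estimator is then $F_0(\mathsf E_\Psi vv^\dagger)F_0^\dagger$. On $\mathcal A$, its Frobenius norm is $O(\|\mathsf E_\Psi v\|^2+n^{-1/2})=O(q)$. This proves (b). ∎

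*Proof of Theorem 2.* Put $P_k=1$ and $w=\sqrt{m/N}$. The noise and the users with $|\sqrt{P_j}-1|>1/4$ contribute $O(1)$ to $\alpha_k$. Since $\alpha_k\to\infty$ and $K\le N$, it follows that $w\to0$. Hence $\tau\le m\le N$.

Group the remaining users by the dyadic size of $\max\{w,|\sqrt{P_j}-1|\}$. There are $O(\Lambda)$ groups. Some $\rho\in[w,1/4]$ therefore yields a set $J=\{j:|\sqrt{P_j}-1|\le\rho\}$ of size

$$
n\gtrsim N\rho^2\alpha_k/\Lambda\ge m\alpha_k/\Lambda .
$$

Thus $2\tau\le n\le N$. Since $R=O(N)$, we also have $|P_j-1|\le3\rho=o(\sqrt{n/R})$ on $J$.

The pilots are exchangeable, so $\mathsf E\,\Pi_{kk}\le\tau/n$. With probability at least $1-1/\Lambda$, we have $\Pi_{kk}\le\Lambda\tau/n$, and then, for large $N$,

$$
\frac{Cq^2}n\le\max\Big\{\frac C{n^2},\frac{\Lambda^2C\tau^2}{n^3}\Big\}\le\frac{\Lambda^2m^2}{n^2}=O\Big(\frac{\Lambda^4}{\alpha_k^2}\Big)\le(D\Lambda)^{-50}.
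$$

Apply Theorem 3(a) conditionally on the pilots. ∎
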